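# The Number of Forest-Function Evaluations Needed to Approximate Constrained Forest Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The shell-decomposition algorithm of Coupette, Montaseri, and Lenzen computes a $(2+\varepsilon)$-approximation to any proper *Constrained Forest Problem* with polynomially bounded costs. It makes $O(\varepsilon^{-1}\log n)$ calls to *Forest-Function Evaluation* (FFE), each of which evaluates the forest function on disjoint connected node sets. We study how many calls are needed when FFE is the only access to the forest function and all other computation is free.

1. Deterministic $\alpha$-approximation requires $\Omega(\alpha^{-1}\log n)$ calls, already for Steiner Forest on a tree. For constant $\varepsilon$, the shell-decomposition algorithm thus makes asymptotically as few calls as any deterministic algorithm.
2. Randomized $\alpha$-approximation requires $\Omega\big(\sqrt{\log n/\log(\alpha\log n)}\big)-O(1)$ calls, already for Steiner Forest on an unweighted path.
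3. The square root is the correct order. For every proper forest function on a graph with polynomially bounded costs, $O(\sqrt{\log n}\,(\log\log n)^{5/2})$ calls suffice to achieve a (large) constant expected approximation ratio.

For every sufficiently large constant ratio, the number of calls is therefore $\Theta(\log n)$ without randomization and $(\log n)^{1/2\pm o(1)}$ with it.

## 1 Introduction

A reduction to basic subroutines can be improved in two ways. One can speed up the subroutines, which has to be done separately in each model of computation. Or one can call them less often, which helps in all models at once. Knowing the limits of the second approach tells us how much of an algorithm's cost is forced by its interface.

*Constrained Forest Problems* (CFPs), due to Goemans and Williamson [11], are a natural setting for this question. A CFP asks for a cheapest edge set that leaves every node set $S$ with $f(S)=1$, where the *forest function* $f$ encodes a task such as Steiner Forest or Point-to-Point Connection. Coupette, Montaseri, and Lenzen [8] approximate all proper CFPs within $2+\varepsilon$ by a deterministic meta-algorithm, which they instantiate in distributed, parallel, and streaming models. The only step that depends on $f$ is *Forest-Function Evaluation* (FFE): given a partition of the nodes into connected sets, find the value of $f$ on each. This step can be arbitrarily expensive, and it is executed $O(\varepsilon^{-1}\log n)$ times.

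To our knowledge, it was open whether the logarithm is necessary, and no superconstant lower bound on the number of calls was known.

### Our Contributions in Brief

We consider algorithms that know the weighted graph, have unlimited computational power, and learn about $f$ only through FFE calls. Our lower bounds therefore apply to every meta-algorithm that uses FFE as a black box, whatever its other subroutines are. They do not apply to algorithms that inspect a representation of $f$.

**Deterministic Algorithms.** Without randomization, the logarithm is necessary for every constant ratio.

**Theorem 1 (Deterministic Lower Bound).** *For every $h\ge1$, there is a tree with $n=2^{h+1}-1$ nodes and integer costs at most $n$ on which every deterministic $\alpha$-approximation algorithm for Steiner Forest needs at least $h/(4\alpha)$ FFE calls. This holds even if the sets in a call may be disconnected.*

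**Randomized Algorithms.** Our main result shows that randomization yields at most a roughly quadratic saving, even for polylogarithmic ratios.

**Theorem 2 (Randomized Lower Bound).** *There is a constant $c_0>0$ such that the following holds for all $n\ge4$ and $\alpha\ge1$. Suppose that an algorithm on the $n$-node path with unit costs makes at most $r$ FFE calls and, for every Steiner Forest function, returns a feasible solution of cost at most $\alpha\cdot\mathrm{OPT}$ with probability at least $2/3$. Then*
$$r\ge c_0\sqrt{\frac{\log n}{\log(\alpha\log n)}}-3 .$$

This saving can be realized on all graphs.

**Theorem 3 (Randomized Upper Bound).** *There are an absolute constant $C$ and a randomized algorithm with the following guarantee. For every connected graph with polynomially bounded positive integer costs and every proper forest function, it makes $O(\sqrt{\log n}\,(\log\log n)^{5/2})$ FFE calls and always returns a feasible forest, whose expected cost is at most $C\cdot\mathrm{OPT}$.*

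The purpose of Theorem 3 is to show that the exponent in Theorem 2 is optimal. Its constant $C$ is much larger than $2$, and we do not bound the computation between calls. Table 1 combines the results, using Markov's inequality for the last row.

*Table 1: Number of FFE calls for constant ratios and polynomially bounded costs. D and R mark deterministic and randomized algorithms.*

| Ratio | Type | Lower bound | Upper bound |
|---|---|---|---|
| any constant $>2$ | D | $\Omega(\log n)$, Thm. 1 | $O(\log n)$ [8] |
| any constant $>2$ | R | $\Omega(\sqrt{\log n/\log\log n})$, Thm. 2 | $O(\log n)$ [8] |
| any constant $\ge 3C$ | R | $\Omega(\sqrt{\log n/\log\log n})$, Thm. 2 | $O(\sqrt{\log n}(\log\log n)^{5/2})$, Thm. 3 |

**Structure.** Section 2 fixes the model, Section 3 explains the ideas, and Section 4 lists open questions. The proofs and additional related work are in the Appendix.

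## 2 Preliminaries

**Basic Notation.** The graph $G=(V,E)$ is connected, has $n$ nodes, and carries positive integer costs $c(e)\le n^{O(1)}$. We write $\delta(S)$ for the edges with exactly one endpoint in $S$, and $\delta_H(S)$ for those belonging to an edge multiset $H$. Functions on nodes or edges are extended to sets by summation. Logarithms are binary, and $y_+=\max\{y,0\}$.

**Constrained Forest Problems.** A function $f\colon2^V\to\{0,1\}$ is *proper* if $f(V)=0$, $f(S)=f(V\setminus S)$ for all $S$, and the union of two disjoint sets of value $0$ has value $0$. Taking complements gives the following.

**Fact 1.** *If $A$ and $B$ are disjoint and two of $A$, $B$, $A\cup B$ have value $0$, then so does the third.*

An edge set is *feasible* if it meets $\delta(S)$ whenever $f(S)=1$. Equivalently, all its connected components, including isolated nodes, have value $0$. The minimum cost of a feasible set is $\mathrm{OPT}$.

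A set $S$ *splits* a set $Y$ if $\emptyset\ne S\cap Y\ne Y$. A *Steiner Forest function* is given by a family of node sets, with $f(S)=1$ if and only if $S$ splits one of them. Merging overlapping members yields the usual disjoint input components.

**Forest-Function Evaluation.** An *FFE call* names a partition of $V$ into connected sets, its *parts*, and receives the value of $f$ on every part. Any family of disjoint connected sets can be completed to such a partition with singletons. Calls may depend on earlier answers. If we contract an edge set $B$, then $f$ induces a proper function on $G/B$, and a call in $G/B$ is also a call in $G$.

**Needed and Free Edges.** Let $F$ be a feasible forest and $g\in F$. By Fact 1, all sets $S$ with $\delta_F(S)=\{g\}$ have the same value. We call $g$ *needed* if this value is $1$, and *free* otherwise. Deleting a free edge preserves feasibility and the status of all other edges. Hence a subforest of $F$ is feasible exactly when it contains all needed edges.

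## 3 Technical Overview

**One Call per Scale.** The algorithm of [8] follows the moat-growing method [1, 11]. As in the work of Lenzen and Patt-Shamir [17], it evaluates $f$ only at geometrically spaced radii. For Theorem 1, we take a tree with $\Theta(\log n)$ levels of equal total cost. An adversary can answer $1$ on every part that splits the leaves, and can justify the answers to a whole call by demands costing as much as four levels. The algorithm must then buy all levels.

**Hiding Long Demands.** For Theorem 2, the instance must be fixed in advance. We place sparse random demands on a path at $k$ well-separated scales. Most demands are pairs. A few are triples, each consisting of a pair and a third node nearby. An endpoint of a long demand looks like the third node of a short triple until the short pairs around it have been tested.

An algorithm can thus climb through the scales, at one scale per call. It can also start a new climb at any scale by covering the path with intervals of that length, but this occupies a whole call. With $r$ calls, it can start $r$ climbs of $r$ scales each, which suggests $k=O(r^2)$.

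The difficulty is that this argument refers to itself: long pairs are hidden by short pairs, which must be hidden in turn. Losing a constant factor per scale would yield only a bound of order $\log k$. We avoid such losses by inserting a *ghost*, an endpoint without a partner. An exact identity for Poisson variables lets us view one ghost as the third node of a triple, and two ghosts as a pair of the next scale. The resulting errors are additive.

**Matching the Bound.** On paths, Theorem 3 implements the strategy just described. We run cancellation in the style of Boyer and Moore [5] on about $\sqrt{\log n}$ random samples of different densities, and let these processes share calls. We reduce trees to paths by random height cuts and heavy paths [19].

On general graphs, low-stretch spanning trees [10] then give a polylogarithmic ratio, following Awerbuch and Azar [3]. To reach a constant, we repeatedly replace a feasible forest $F$ by one of expected cost at most $\frac78c(F)+O(\mathrm{OPT})$. As in the work of Alon et al. [2], the minimax theorem lets us assume a known input distribution. We buy cheap edges so that every remaining cut with at most two forest edges is likely to have value $0$. A tree-packing argument then allows us to discard a constant fraction of the cost of $F$.

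## 4 Discussion

For large constant ratios, we determined the deterministic number of FFE calls up to a constant factor, and the randomized number up to a factor of $O((\log\log n)^3)$. The following questions remain open.

- (Q1) **Can ratio $2+\varepsilon$ be achieved with $o(\log n)$ calls?** Such an algorithm must be randomized and is subject to Theorem 2.
- (Q2) **Can the algorithm of Theorem 3 be implemented efficiently in distributed, parallel, or streaming models?**
- (Q3) Our randomized lower bound uses that parts are connected. **How many randomized calls are needed if arbitrary partitions may be evaluated?**

# Appendix

The appendix has five parts.

- **A.** The deterministic lower bound.
- **B.** The randomized lower bound.
- **C.** The algorithm for forests.
- **D.** The algorithm for general graphs.
- **E.** Further related work.

## A Deterministic Lower Bound

*Proof of Theorem 1.* Take the complete binary tree with $2^h$ leaves. The edge above a node of height $j$ costs $2^j$, so the total cost is $h2^h$. Let $f_0$ require all leaves to be connected. On $f_0$, the algorithm makes some number $r$ of calls and must return the whole tree.

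For each part $S$ of these calls that splits the set of leaves, choose leaves $a\in S$ and $b\notin S$ at minimum distance. Let their lowest common ancestor have height $j$. By minimality, $S$ contains all $2^{j-1}$ leaves of the height-$(j-1)$ subtree containing $a$. The distance $2(2^j-1)$ between $a$ and $b$ is thus at most four times the number of leaves in $S$.

Let $f_1$ require just the chosen pairs to be connected. The parts of each call are disjoint, so $f_1$ has $\mathrm{OPT}\le4r2^h$. Both $f_0$ and $f_1$ equal $1$ on the queried parts that split the leaves, and $0$ on all other queried parts. Hence the algorithm returns the whole tree on $f_1$ as well, and $h2^h\le4\alpha r2^h$. ∎

## B Randomized Lower Bound

Let $q=\lceil10^5\alpha\log n\rceil$, and let $k$ be the largest integer with $q^{8k}\le n$. Then $q\ge10^5\alpha k$. We use only the first $q^{8k}$ nodes, so after restricting calls and outputs to them, we may assume $n=q^{8k}$. To prove Theorem 2, we derive a contradiction from
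$$k\ge1000(r+3)^2. \tag{1}$$

### B.1 The Input Distribution

For a power $s\le n$ of $q$, divide the path into consecutive intervals of $s$ nodes, called *$s$-cells*. Put $s_j=q^{8j}$. For each *stage* $j\in\{0,\dots,k-1\}$, a *$j$-zone* is a $q^4s_j$-cell, and there are two kinds of *objects*.

- A *$j$-pair* consists of two nodes that lie in the same $qs_j$-cell, but in distinct, non-adjacent $s_j$-cells. Its rate is $\nu_j=1/(q^3s_j^2)$.
- A *$j$-triple* $(p,u)$ consists of a possible $j$-pair $p$ and any node $u$ of the same $j$-zone. Its node set is $p\cup\{u\}$. Its rate is $\beta_j\nu_j$, where $\beta_j=1/(q^7s_j)$.

An interval containing an object of stage $j$ has more than $s_j$ nodes.

The random multiset $\omega$ contains each possible object an independent Poisson number of times, with mean equal to its rate. The pair inside a triple does not count as a pair of $\omega$. We set $f(S)=1$ if and only if $S$ splits an object of $\omega$.

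In expectation, a $qs_j$-cell contains at most $1/(2q)$ of the $j$-pairs, and a $j$-zone contains at most $1/(2q)$ of the $j$-triples. Buying the $qs_j$-cell of every pair and the zone of every triple shows that
$$\mathbb E[\mathrm{OPT}]\le kn/q .$$

We will use the Mecke formula [16]: for every nonnegative function $g$,
$$\mathbb E\sum_{o\in\omega}g(o,\omega-o)=\sum_o\mathrm{rate}(o)\,\mathbb E\,g(o,\omega). \tag{2}$$

Fix the coins of the algorithm so that it succeeds with probability at least $2/3$ over $\omega$. Whenever its output costs more than $n/1000$, replace the output by $\emptyset$. Since $\Pr[\alpha\,\mathrm{OPT}>n/1000]\le0.01$, the output is still feasible with probability at least $0.65$.

We view the algorithm as a decision tree making exactly $r$ calls, extended arbitrarily to all answer sequences. The components of its output are treated as the parts of an unanswered call $r+1$. All parts are intervals.

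### B.2 Exposed Nodes

The size ranges $(s_j,s_{j+r+3}]$, where $j$ is a multiple of $r+3$ and $j+r+3\le k$, are disjoint. By (1), there are at least $1000(r+3)$ of them. All parts together have size $(r+1)n$. So for some range, the parts with sizes in that range have expected total size at most $n/1000$.

Shift the indices of the stages so that this range is $(s_0,s_{r+3}]$. Some stages may now have negative indices. We still have $s_{j+1}=q^8s_j$, and the formulas for $\nu_j$ and $\beta_j$ are unchanged.

Call an $s_{r+2}$-cell a *region*. A part of call $t$ is *short* if it has at most $s_t$ nodes, *long* if it has more than $s_{r+3}$ nodes, and *medium* otherwise. For $1\le t\le r+1$, let $Q_t$ be the union of

- the $s_t$-cells that meet a medium part of call $t$;
- if $t\le r$, the regions that contain the first or last node of a long part of call $t$;
- if $t=r+1$, the $s_t$-cells that meet a long part of call $t$.

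Thus $Q_t$ is a union of $s_t$-cells. Put $P_t=Q_1\cup\dots\cup Q_t$ and $P_0=\emptyset$. The answers to the first $t$ calls determine $P_1,\dots,P_{t+1}$.

If $|I|>s_t$, the $s_t$-cells meeting the interval $I$ have total size at most $3|I|$. Each call has at most $n/s_{r+3}$ long parts. The long parts of call $r+1$ have total size at most $2n/1000$. Therefore,
$$\sum_{t=1}^{r+1}\mathbb E|Q_t|\le\frac{3n}{1000}+\frac{2rn}{q^8}+\frac{6n}{1000}\le\frac n{100}. \tag{3}$$

We say that an object *avoids* a set if none of its nodes lies in that set. If the output is feasible, then every $(r+1)$-pair of $\omega$ lies in a part of call $r+1$, and this part is not short. Hence
$$\Pr[\text{some $(r+1)$-pair of $\omega$ avoids }P_{r+1}]\le0.35. \tag{4}$$

### B.3 Ghosts

A *configuration* is a multiset of objects together with a set of nodes called *ghosts*. We write $\omega+U$ for $\omega$ with ghost set $U$. To run the decision tree on a configuration, we answer $1$ on a part if it splits an object, or if it is not long and contains a ghost. These answers need not come from a proper function, but they define the sets $P_t$ for every configuration.

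**Lemma 1 (Regrouping).** *Let $0\le t\le r$. Consider two families, each consisting of ghosts and objects of stages $t,\dots,r+1$, that cover the same node set $Y$ inside one region. Suppose two configurations differ only in that one family is replaced by the other. If $Y$ avoids $P_t$ in one configuration, then the first $t$ calls receive the same answers in both.*

*Proof.* We use induction on the calls, so consider a call $t'\le t$ that is the same in both runs. A short part has at most $s_t$ nodes and cannot contain an object of either family. Each family therefore forces the answer $1$ on it exactly if it meets $Y$.

A medium part lies in $P_t$ and so misses $Y$. A long part has neither of its ends in the region of $Y$, so it contains $Y$ or misses it. Neither family affects the answer on these parts. ∎

A node $u$ is *$t$-sheltered* in a configuration if $u\notin P_t$ and some $t$-pair of the configuration in the $t$-zone of $u$ avoids $P_t$.

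For the next three lemmas, fix $0\le t\le r$. We define node weights in the ghost-free configuration $\omega$. Suppose the $t$-zone of $u$ contains exactly one $t$-triple of $\omega$, this triple has the form $(p,u)$, and it avoids $P_t$. Then we set
$$W(u)=\frac1{\beta_t(1+a_u)},$$
where $a_u$ is the number of $t$-pairs of $\omega$ in this zone that avoid $P_t$. Otherwise, $W(u)=0$.

**Lemma 2 (Ghost Identity).** *Let the nodes of $U$ lie in distinct $t$-zones. Let $\Phi\ge0$ depend only on the answers to the first $t$ calls and on the objects of stages other than $t$. Let $\mathcal G_U$ be the event that, in $\omega+U$, every $u\in U$ is $t$-sheltered and has no $t$-triple in its $t$-zone. Then*
$$\mathbb E\Big[\Phi(\omega)\prod_{u\in U}W(u)\Big]=\mathbb E\big[\Phi(\omega+U)\,\mathbf 1_{\mathcal G_U}\big].$$

*Proof.* Apply (2) to the triple in each of the zones. The factors $\beta_t$ cancel, and the left side becomes
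$$\sum_{(p_u)}\nu_t^{|U|}\;\mathbb E\left[\frac{\Phi\cdot\mathbf 1[\text{$\omega$ has no $t$-triple in these zones, and all $p_u\cup\{u\}$ avoid $P_t$}]}{\prod_u(1+a_u)}\right].$$
Here $p_u$ ranges over the possible $t$-pairs in the zone of $u$. Both $\Phi$ and $P_t$ are evaluated after adding the triples $(p_u,u)$ to $\omega$, and $a_u$ counts the $t$-pairs of $\omega$ in the zone that avoid this $P_t$.

By Lemma 1, applied to one zone at a time, the expression inside the expectation is unchanged if we instead add the pairs $p_u$ and the ghosts $u$. In that configuration, $1+a_u$ is the total number of $t$-pairs in the zone that avoid $P_t$.

Now apply (2) in reverse to the pairs $p_u$. We obtain the expectation of a sum over all ways to choose, in each zone of $\omega+U$, one $t$-pair avoiding $P_t$. Each term is divided by the number of such choices. This is the right side. ∎

**Lemma 3 (Weights Are Spread Out).** *Every $s_{t+1}$-cell $D$ satisfies $\mathbb E\,(W(D)-2|D|)_+\le|D|/q$. Consequently, if $Y$ is a union of $s_{t+1}$-cells that depends arbitrarily on $\omega$, then*
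$$\mathbb E\,W(Y)\le2\,\mathbb E|Y|+n/q.$$

*Proof.* Each $t$-zone $Z$ has $\beta_tW(Z)\le1$, and $e^{y/2}\le1+y$ on $[0,1]$. Expanding the product below and using Lemma 2 with $\Phi=1$ gives
$$\mathbb E\,e^{\beta_tW(D)/2}\le\mathbb E\prod_{Z\subseteq D}\big(1+\beta_tW(Z)\big)\le\prod_{Z\subseteq D}(1+\beta_t|Z|)\le e^{\beta_t|D|}.$$
Apply $y_+\le e^y/2$ to $y=\beta_t(W(D)-2|D|)/2$. This yields $\mathbb E\,(W(D)-2|D|)_+\le1/\beta_t=|D|/q$. Summing over all cells proves the second claim. ∎

**Lemma 4 (Shelter at the Next Stage).** *Let $Z$ be a $(t+1)$-zone, and let $\mathcal B_Z$ be the event that no $(t+1)$-pair of $\omega$ in $Z$ avoids $P_{t+1}$. Then*
$$\mathbb E\big[W(Z\setminus P_{t+1})\,\mathbf 1_{\mathcal B_Z}\big]\le10|Z|/q.$$

*Proof.* Let $\Psi=\nu_{t+1}\sum W(u)W(v)$, where the sum is over all possible $(t+1)$-pairs $\{u,v\}\subseteq Z\setminus P_{t+1}$. Lemma 2 with $U=\{u,v\}$ gives
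$$\mathbb E[\Psi\mathbf 1_{\mathcal B_Z}]\le\sum_{\{u,v\}}\nu_{t+1}\Pr\big[\text{in $\omega+U$, $\mathcal B_Z$ holds and }u,v\notin P_{t+1}\big],$$
where the sum is now over all possible $(t+1)$-pairs in $Z$. By Lemma 1, we may replace the two ghosts by the pair $\{u,v\}$ without changing $P_{t+1}$. The event then says that the added pair is the only $(t+1)$-pair in $Z$ avoiding $P_{t+1}$. By (2), the sum is the probability that $\omega$ has exactly one such pair. Hence $\mathbb E[\Psi\mathbf 1_{\mathcal B_Z}]\le1$.

Write $s=s_{t+1}$. For each $s$-cell $D\subseteq Z$, put $y_D=\min\{2,W(D\setminus P_{t+1})/s\}$, and let $z$ be the average of these values. In a $qs$-cell where they have average $z'$, the sum of $y_Dy_{D'}$ over unordered pairs of distinct, non-adjacent cells is at least $((qz')^2-6qz')/2$. The zone has $q^3$ such $qs$-cells, and $\nu_{t+1}s^2=q^{-3}$. By convexity,
$$\Psi\ge qz(qz-6)/2.$$
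If $qz\ge8$, then $qz\le\Psi$. So $z\le(8+\Psi)/q$ always holds, and $\mathbb E[z\mathbf 1_{\mathcal B_Z}]\le9/q$. Finally,
$$W(Z\setminus P_{t+1})\le z|Z|+\sum_{D\subseteq Z}(W(D)-2|D|)_+,$$
and Lemma 3 completes the proof. ∎

### B.4 Completing the Argument

*Proof of Theorem 2.* Add a single ghost to $\omega$ at an independent, uniformly random node $u$. The number of $0$-pairs in its $0$-zone is Poisson with mean $(q-1)(q-2)/2$. So $u$ is $0$-sheltered with probability at least $1-1/q$.

For $0\le t\le r$, consider the event that $u$ is $t$-sheltered but not $(t+1)$-sheltered. The $t$-zone of $u$ contains a $t$-triple with probability at most $1/q$. The indicator that $u$ is not $(t+1)$-sheltered is an admissible $\Phi$ in Lemma 2. As $W$ vanishes on $P_t$, the event has probability at most
$$\frac1q+\frac1n\,\mathbb E\,W(Q_{t+1})+\frac1n\sum_Z\mathbb E\big[W(Z\setminus P_{t+1})\mathbf 1_{\mathcal B_Z}\big]\le\frac{2\,\mathbb E|Q_{t+1}|}n+\frac{12}q,$$
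by Lemmas 3 and 4. Using (3), the ghost is $t$-sheltered for all $0\le t\le r+1$ with probability at least
$$1-0.02-(12r+13)/q\ge0.97 .$$

Now take $t=r$. In the ghost-free configuration, let $Y=V$ if the event in (4) occurs, and $Y=\emptyset$ otherwise. By Lemmas 2 and 3, the ghost is both $r$-sheltered and $(r+1)$-sheltered with probability at most
$$\frac1q+\frac1n\,\mathbb E\,W(Y)\le0.7+\frac2q<0.97 .$$
This contradiction refutes (1), so $r>\sqrt{k/1000}-3$. In terms of the original $n$, we have $k=\lfloor\log n/(8\log q)\rfloor$ and $\log q=O(\log(\alpha\log n))$. Together with $r\ge0$, this proves the theorem. ∎

## C Algorithm for Forests

Let $L=\Theta(\log n)$ be an integer with $c(E)\le2^L$ that exceeds a sufficiently large absolute constant. For a feasible forest, $N$ denotes the total cost of its needed edges.

**Theorem 4.** *There is an absolute constant $C_1\ge1$ such that, given a feasible forest in $G$ or in a contraction of $G$, a randomized algorithm finds a feasible subforest of expected cost at most $C_1N$ using $O(\sqrt L\log^{3/2}L)$ calls.*

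We subdivide all edges into unit edges and let $f$ ignore the new nodes. A connected set of the subdivided forest restricts to a connected or empty set of the original one. In the end, we delete an original edge if any of its pieces was deleted. So we may assume unit costs and at most $2^L$ edges.

### C.1 Paths

**Lemma 5.** *On a feasible path with $M\le2^L$ unit edges, $O(\sqrt{L\log L})$ calls suffice to find a feasible subforest with $O(N)$ edges in expectation.*

*Proof.* Extend the path at each end by $M+1$ *dummy* edges, whose new nodes $f$ ignores. Call two edges *equivalent* if the set of nodes between them has value $0$. By Fact 1, this is an equivalence relation. The free edges and the dummies form one class.

*Sampling.* Put $h=\lceil\sqrt{L\log L}\rceil$ and $p_i=2^{-hi}$. Let $\Lambda$ be a large constant multiple of $L$, and put $d_i=\Lambda/p_{i+1}$. Let $m\ge0$ be minimal with $d_m\ge M$, so that $m\le L/h$.

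For each *level* $i\le m$, the set $X_i$ contains each real edge independently with probability $p_i$. By Chernoff's bound and a union bound, with probability at least $1-2^{-L}$ we have
$$\big|\,|X_i\cap I\cap Y|-p_i|I\cap Y|\,\big|\le0.01\max\{p_i|I|,\Lambda\} \tag{5}$$
for every level $i$, every interval $I$ of real edges, and every $Y$ that is an equivalence class, the set of needed edges, or the set of all edges.

*The process at one level.* Initially, the edges of $X_i$ and the dummies are *live*. A *gap* is the stretch between two consecutive live edges, which we call its ends. Each gap is *closed* (its ends are known to be equivalent), *open* (they are known to be inequivalent), or *unknown*. All gaps start unknown.

A *round* first tests all unknown gaps in one call. Then, as long as an open gap exists, it *cancels* the two ends of that gap, which merges the gap with its two neighbors. The merged gap is open if both neighbors were closed, and unknown otherwise.

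Each cancelled pair is inequivalent and so contains a needed edge. In particular, the outermost dummies are never cancelled. The *size* of a gap is the number of cancelled pairs inside it. After the first round, unknown gaps have size at least $1$. After each later round, every unknown gap contains at least two gaps that were unknown before that round. So the lower bound on their size doubles.

*Scheduling.* We first run $1+\lceil\log\Lambda\rceil$ rounds for each level separately. From then on, all unknown gaps have size at least $\Lambda$.

We then run $h$ joint rounds. At the start of a joint round, an unknown gap becomes *frozen* if it shares a real node with an unknown gap of a higher level. Frozen gaps are never tested, and a gap that absorbs a frozen gap is frozen too. The other unknown gaps of all levels are disjoint on the real path, so one call tests them all. In the end, every unknown gap is frozen or has size at least $2^h\Lambda$.

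*Output.* Let $I_i(e)$ be the interval of real edges within $d_i$ positions of $e$. We keep $e$ if

- (a) $e$ was cancelled at level $0$; or
- (b) for some $i\le m$, an unknown gap of level $i$ shares a node with $I_i(e)$; or
- (c) for some $i<m$ and $j\in\{i,i+1\}$, more than a tenth of $X_j\cap I_i(e)$ was cancelled at level $j$.

A last call checks that the kept edges are feasible. If they are not, we keep the whole path. The number of calls is $O((m+1)\log\Lambda+h)=O(\sqrt{L\log L})$.

If $N=0$, nothing is cancelled or kept. If $N\ge1$, the failure of (5) adds at most $1\le N$ to the expected cost. So assume (5) from now on.

*The check succeeds.* Suppose $e$ is not kept. As (b) fails, the live edges of level $i$ in $I_i(e)$ belong to a single class $\kappa_i$. As (a) fails and $X_0$ contains all real edges, $e\in\kappa_0$.

For $i<m$, we have $|I_i(e)|\ge d_i$. As (c) fails, (5) shows that each of $\kappa_i$ and $\kappa_{i+1}$ contains more than half of $I_i(e)$. Hence $\kappa_i=\kappa_{i+1}$. Finally, $I_m(e)$ is the whole path, so all gaps of level $m$ are closed and $\kappa_m$ is the class of the dummies. Thus $e$ is free.

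*Cost.* Rule (a) keeps at most $2N$ edges. Define the *density* of an interval as the fraction of its edges that are needed.

A gap of level $i$ and size $\sigma\ge\Lambda$ contains at most $2\sigma$ edges of $X_i$, at least $\sigma$ of which are needed. By (5), its real edges form an interval of length at least $\sigma/(2p_i)$ and density at least $1/3$. A final unknown gap of level $i$ either has size at least $2^h\Lambda$, or touches a present or former gap of a higher level and size at least $\Lambda$. In both cases, it lies in an interval of length at least $d_i/2$ and density at least $1/6$. Since $|I_i(e)|\le3d_i$, an edge kept by (b) lies in an interval of density at least $1/42$.

For (c), extend $I_i(e)$ to an interval $I$ by adding the real edges of all level-$j$ gaps that contain one of its cancelled edges. More than a tenth of $X_j\cap I$ is cancelled, so at least a twentieth is needed. Since $p_j|I|\ge\Lambda$, (5) shows that $I$ has density at least $1/30$.

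The edges kept by (b) and (c) are thus covered by intervals of density at least $1/42$. A minimal subcover contains each edge at most twice, so there are at most $84N$ such edges. ∎

### C.2 From Paths to Forests

**Lemma 6.** *There is an absolute constant $C_2$ such that, for every $\mu\ge1$ and every feasible forest with $M\le2^L$ unit edges, $O(\sqrt{L\log L})$ calls suffice to find a feasible subforest with at most $C_2\mu N+M/\mu$ edges in expectation.*

*Proof.* Root every tree. Let $\varphi(g)$ count the edge $g$ and all edges below it. Partition the edges into *heavy paths* by continuing each edge into a child edge of maximum $\varphi$. Write $\varphi(P)$ for the value of the top edge of a heavy path $P$. A path from a root to a leaf meets at most $K=L+1$ heavy paths, so $\sum_P\varphi(P)\le KM$.

*Heights.* Put $y_P=\varphi(P)/(\mu K)$. The *head* of $P$ consists of its first $\lfloor y_P\rfloor+1$ edges, or of all its edges if there are fewer. Give each $g\in P$ the length
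$$\ell(g)=\frac K{\varphi(g)}+\min\{1,1/y_P\}\cdot\mathbf 1[g\text{ is in the head of }P].$$
Then
$$K\le\ell(g)\varphi(g)\le(1+\mu)K. \tag{6}$$
On a head, the second terms of $\ell$ sum to at most $2$. They sum to at least $1$ if the head has all $\lfloor y_P\rfloor+1$ edges.

Edge $g$ *occupies* the height interval $[a(g),a(g)+\ell(g))$, where $a(g)$ is the total length of the edges above it. Since $\varphi$ strictly decreases downwards, all heights are at most $K(L+3)$.

Put $b=\lceil\sqrt L\rceil$ and $z_s=b^{5-s}$ for $s=0,\dots,5$, so that $z_0$ exceeds all heights. Draw $\xi$ uniformly from $[0,z_0)$, and define the nested grids $\Gamma_s=\xi+z_s\mathbb Z$.

*Cutting.* We *mark* edges that we decide to keep. Step $s=0,\dots,5$ does the following.

1. Test every edge that occupies a point of $\Gamma_s$ and is neither marked nor deleted. Delete it if it is free, and mark it if it is needed.
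2. For every edge $g$ found needed so far and every $\eta\in\Gamma_s$ that it occupies, mark all edges below $g$ whose height interval lies in $[\eta,\eta+z_s]$.

After step $s$, the following invariant holds.

> If an undeleted edge $g$ occupies $\eta\in\Gamma_s$, then $g$ is marked, and so is every edge below $g$ whose interval lies in $[\eta,\eta+z_s]$.

This is clear if $g$ was tested. Otherwise, $g$ was marked in an earlier step $s'$ because its interval lies in some $[\eta',\eta'+z_{s'}]$. As the grids are nested, this range contains $[\eta,\eta+z_s]$, and the invariant follows.

*Calls.* We test $g$ by evaluating the set of nodes below it in the current forest. Step $0$ concerns only one height and takes one call. Step $s\ge1$ takes $b$ calls, one for each residue of $\Gamma_s$ modulo $z_{s-1}$.

To see that the sets in a call are disjoint, suppose that the call tests $g$ and an edge $g'$ below $g$ in the current forest. By the invariant, neither occupies a point of $\Gamma_{s-1}$. Their grid points differ by at least $z_{s-1}$. So the last point $\eta$ of $\Gamma_{s-1}$ before the interval of $g'$ is occupied by an undeleted edge between them. The interval of $g'$ lies in $[\eta,\eta+z_{s-1}]$, so $g'$ is marked, a contradiction.

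*Marked edges.* The edges below $g$ that occupy any given height have total $\varphi$ at most $\varphi(g)$. Integrating over heights and using (6), a pair $(g,\eta)$ marks at most $z_s\varphi(g)/K$ edges in step $s$. In expectation, $g$ occupies $\ell(g)/z_s$ points of $\Gamma_s$. By (6) again, the expected number of marked edges is at most $N+6(1+\mu)N$.

After step $5$, we also mark the undeleted edges among the first $\lfloor y_P\rfloor$ edges of each $P$. There are at most $M/\mu$ of them.

*What remains.* Let $e\in P$ be neither marked nor deleted. The portion of $P$ from its top through $e$ contains a complete head, so it occupies a point of $\Gamma_5$. Let $\eta$ be the last such point. By the invariant, $e$ occupies no point of $\Gamma_5$, and the edge of $P$ that occupies $\eta$ is deleted, since otherwise $e$ would be marked.

Hence the lowest deleted edge above $e$ belongs to $P$. That edge is determined by the component of $e$ in the current forest. So all unmarked edges of a component lie on one heavy path, and contracting the marked edges turns each component into a path. We apply Lemma 5 to these disjoint paths simultaneously, which keeps $O(N)$ further edges in expectation. ∎

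*Proof of Theorem 4.* One call on the singletons decides whether $N=0$, in which case we return $\emptyset$. Otherwise, the forest costs at most $\alpha_0N$ with $\alpha_0=2^L$.

If the current expected cost is at most $\alpha_iN$, then Lemma 6 with $\mu=\sqrt{\alpha_i}$ gives expected cost at most $\alpha_{i+1}N$, where $\alpha_{i+1}=(C_2+1)\sqrt{\alpha_i}$. The value $N$ does not change between applications. After $\lceil\log L\rceil$ applications, $\alpha_i\le2(C_2+1)^2$. ∎

## D Algorithm for General Graphs

### D.1 Tools

We use three published results.

- **Low-stretch trees [10].** Every connected weighted graph has a distribution over its spanning trees such that, for each edge $e$, the tree path between the endpoints of $e$ has expected cost at most $c(e)\log^{O(1)}n$.
- **Tree packing [18, 20].** Every $2j$-edge-connected multigraph has $j$ edge-disjoint spanning trees. By doubling the edges, a $3$-edge-connected multigraph with nonnegative weights has a spanning tree with at most $2/3$ of the total weight.
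- **Iterative rounding [12].** Let $R$ be an integer-valued, weakly supermodular function on the node sets of a multigraph with nonnegative costs. If $0\le z\le1$ satisfies $z(\delta(S))\ge R(S)$ for all $S$, then some integral vector satisfies the same constraints at cost at most $2\,c\cdot z$. This applies to $R(S)=j\chi(S)-|\delta_H(S)|$ for every proper $\chi$, positive integer $j$, and edge multiset $H$.

Suppose that disjoint *groups* of edges of a multiset $H$ are given. Call $S$ *odd* if $\delta_H(S)$ contains an odd number of edges from some group.

**Lemma 7.** *Let $x\in\mathbb R_{\ge0}^E$ and $\eta>0$. Suppose that every odd $S$ with $|\delta_H(S)|<j$ has $x(\delta(S))\ge\eta$. Then there is a multiset $A$ of edges of $G$ with $c(A)\le2j\,(c\cdot x)/\eta$ such that $|\delta_{H+A}(S)|\ge j$ for every odd $S$.*

*Proof.* The parities add modulo $2$ under disjoint unions, so the indicator $\chi$ of oddness is proper. Take $j$ copies of each $e\in E$, give each the value $\min\{1,x_e/\eta\}$, and apply iterative rounding. ∎

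Two non-bridges of a multigraph $H$ are *in series* if they are equal or together form a cut $\delta_H(S)$. This is an equivalence relation. A class with at least two edges lies in one component of $H$ and has a cyclic order: deleting the class splits the component into pieces, one between any two consecutive edges.

Given $x\in\mathbb R^E_{\ge0}$, define for distinct edges in series
$$\rho(g,g')=\min\{x(\delta(S)):\delta_H(S)=\{g,g'\}\},$$
and put $\rho(g,g)=0$. Taking symmetric differences shows that $\rho$ satisfies the triangle inequality. The next proof uses repeated chopping, in the manner of Klein, Plotkin, and Rao [15].

**Lemma 8.** *For every $\eta>0$, one can remove edges carrying at most $1/12$ of the cost of a series class and partition the rest into groups, such that $\rho\le6000\eta$ within each group and $\rho>\eta$ between different groups.*

*Proof.* Order the class linearly, starting at some $g_0$ and following the cyclic order. Put $d(g)=\rho(g_0,g)$.

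For $g_0<u<v<w$, choose sets attaining $\rho(g_0,v)$ and $\rho(u,w)$, complemented if necessary so that both contain the pieces between $u$ and $v$. Their intersection has $H$-boundary $\{u,v\}$, and their union has $H$-boundary $\{g_0,w\}$. Submodularity of cuts gives the Kalmanson inequality [13]
$$\rho(u,v)+d(w)\le\rho(u,w)+d(v).$$
It also holds trivially if $u=g_0$ or $v=w$.

Sort the edges by $\lfloor d/\eta\rfloor\bmod24$, and remove the cheapest of the $24$ residue classes. The rest falls into *bands*, according to the range of $d$ between two removed values. Edges of different bands have $\rho>\eta$. Within a band, $d$ varies by at most $\Delta=24\eta$, so
$$\rho(u,v)\le\rho(u,w)+\Delta\qquad\text{whenever }u<v\le w. \tag{7}$$

Fix a band. Let $v_1$ be its first edge, and let $v_{i+1}$ be its first edge after $v_i$ with $\rho(v_i,v_{i+1})>5\Delta$. The $v_i$ divide the band into segments of diameter at most $10\Delta$.

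Let $N_i$ consist of the edges $u<v_i$ of the band with $\rho(u,w)\le\eta$ for some $w\ge v_i$ in the band. By (7), these satisfy $\rho(u,v_i)\le2\Delta$. If $N_i$ met $N_j$ for $i<j$, we would have $\rho(v_i,v_j)\le4\Delta$. Then (7) would give $\rho(v_i,v_{i+1})\le5\Delta$, which is false. So the $N_i$ are disjoint. Remove the $N_i$ for the cheapest residue of $i$ modulo $24$.

In total, we removed at most $2/24$ of the cost. Link two remaining edges if $\rho\le\eta$, and let the groups be the connected components under these links. A group lies in at most $24$ segments of one band, so its diameter is at most $24(10\Delta+\eta)\le6000\eta$. ∎

### D.2 Improving a Feasible Forest

Fix a forest $F$. A *plan* is a pair $(B,D)$ with $B\subseteq E$ and $D\subseteq F$, such that $D$ is a forest in $G/B$ and $B\cup D$ connects the endpoints of every edge of $F$. If $F$ is feasible, then $D$ is a feasible forest in $G/B$.

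**Lemma 9.** *Let $0<\gamma\le1$, and let $f$ be drawn from any distribution over proper functions for which $F$ is feasible. Then there is a plan with*
$$c(B)\le\tfrac34c(F)+O(1/\gamma)\,\mathbb E[\mathrm{OPT}]$$
*in which each edge of $D$ is needed (in the forest $D$ of $G/B$) with probability at most $\gamma$.*

*Proof.* Fix an optimal solution for each $f$, and let $x_e$ be the probability that it contains $e$. Then $c\cdot x=\mathbb E[\mathrm{OPT}]$, and $\Pr[f(S)=1]\le x(\delta(S))$ for all $S$.

*Cuts with one edge.* Call $g\in F$ *rare* if it is needed in $F$ with probability at most $\gamma/2$. Make every other edge of $F$ a group by itself, and apply Lemma 7 to $F$ with $j=2$ and threshold $\gamma/2$. We obtain $A_1$ of cost $O(c\cdot x/\gamma)$ such that every edge of $F$ that is a bridge of $H=F+A_1$ is rare.

*Cuts with two edges.* Apply Lemma 8 with $\eta=\gamma/6000$ to every series class of $H$. Let $A_0$ consist of the removed edges, so that $c(A_0)\le c(H)/12$. From now on, we use the groups of Lemma 8. Let $H'$ be $H$ with a second copy of $A_0$.

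Suppose $S$ is odd and $|\delta_{H'}(S)|\le2$. Then $\delta_H(S)$ contains a non-bridge, so it consists of two edges in series. Neither is in $A_0$, and they lie in different groups. Hence $x(\delta(S))>\eta$. Lemma 7 with $j=3$ now gives $A_2$ of cost $O(c\cdot x/\gamma)$ such that every odd cut has at least three edges in $H'+A_2$.

*The plan.* Let $A=A_0\cup A_1\cup A_2$, and let $J$ be the multigraph formed by the edges of $F$ in $G/A$. Choose one representative in each series class of $J$, and give it the cost of its whole class. Contract all other edges of $J$. The result has no cut with one or two edges. By tree packing, its components have spanning trees of total cost at most $\frac23c(F)$.

Let $B$ consist of $A$ and the classes whose representatives lie in these trees. Let $D$ consist of the bridges of $J$ and the non-representatives of all other classes. Then $B\cup D$ connects the endpoints of every edge of $F$, and
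$$c(B)\le\left(\tfrac23+\tfrac1{12}\right)c(F)+O(c\cdot x/\gamma).$$

For each $g\in D$, there is a set $S$ with $\delta_A(S)=\emptyset$ such that $\delta_F(S)$ is $\{g\}$ or $\{g,g'\}$, where $g'\notin B\cup D$ is the representative of the class of $g$. So $g$ is the only edge of $B\cup D$ leaving $S$. This shows that $(B,D)$ is a plan, and that $g$ is needed in it exactly if $f(S)=1$.

*Probability of being needed.* Note that $\delta_{H'+A_2}(S)=\delta_H(S)=\delta_F(S)$.

If $g$ is a bridge of $H$, then so are all edges of $\delta_F(S)$, and they are rare. With probability at least $1-\gamma$, they are all free in $F$. In that case $f(S)=0$.

Otherwise, $g$ lies in a group, because $g\notin A_0$. As $S$ is not odd, $\delta_H(S)=\{g,g'\}$ with $g'$ in the same group. Let $S'$ attain $\rho(g,g')\le\gamma$. On the component of $H$ containing $g$ and $g'$, the sets $S$ and $S'$ agree or are complementary, and they split no other component. All components of $H$ have value $0$, so $f(S)=f(S')$ by Fact 1. Hence $\Pr[f(S)=1]\le x(\delta(S'))\le\gamma$. ∎

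*Proof of Theorem 3.* Draw a low-stretch spanning tree. The cut of each needed tree edge is crossed by a fixed optimal solution, so that edge lies on the tree path of some optimal edge. Theorem 4 therefore yields a feasible forest of expected cost at most $L^{O(1)}\mathrm{OPT}$.

Given a feasible forest $F$, consider the following finite zero-sum game. One player chooses a plan $(B,D)$. The other chooses a proper function $f$ for which $F$ is feasible. The first player pays
$$c(B)+C_1N_f(B,D)-C_3\,\mathrm{OPT}_f,$$
where $N_f(B,D)$ is the cost of the needed edges of $D$ in $G/B$.

Apply Lemma 9 with $\gamma=1/(8C_1)$. For a suitable absolute constant $C_3$, every distribution over $f$ admits a plan with expected payment at most $\frac78c(F)$. By the minimax theorem, one distribution over plans achieves this bound against every $f$. It depends only on $G$, $c$, and $F$, so we can sample from it without making a call.

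Sample a plan, and apply Theorem 4 to $D$ in $G/B$ to obtain $D'$. Let $F'$ be a spanning forest of $B\cup D'$. Then $F'$ is feasible, and
$$\mathbb E[c(F')\mid F]\le\tfrac78c(F)+C_3\,\mathrm{OPT}.$$
After $O(\log L)$ repetitions, the expected cost is at most $(8C_3+1)\mathrm{OPT}$. We applied Theorem 4 $O(\log L)$ times, for a total of $O(\sqrt L\log^{5/2}L)$ calls. ∎

## E Further Related Work

*Rounds of Oracle Queries.* Lower bounds on the number of query rounds go back at least to the work of Karp, Upfal, and Wigderson on parallel search [14]. A more recent example concerns submodular minimization and matroid intersection [6]. These results limit the number of queries in a round. FFE instead limits their shape, and Theorem 2 rests on the fact that tests at different scales compete for the same nodes.

*Learning Partitions.* On a path, an FFE call performs equivalence tests between edges. The round complexity of learning an equivalence relation has been studied for pairwise and subset queries [4, 7], including a variant in which each element takes part in one test per round [9]. In our setting, a test also occupies everything between the two compared edges, and only one class has to be found, approximately.
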